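# On the Number of Counterexamples Needed to Learn Intersections of Halfspaces over a Grid

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.**

We study how many counterexamples are needed to learn an intersection of $k$ halfspaces over $\{1,\dots,n\}^d$. The learner uses only equivalence queries with hypotheses from the same class, and $k$ and $d$ are fixed. Maass and Turán proved a lower bound $\Omega(n)$ for $k=d=2$. We show that the exact order is $\Theta(n\log n)$.

For every $d\ge3$ we show that intersections of $d$ halfspaces require $\Omega(n^{d-1/d})$ counterexamples. For an AND of three threshold gates with three inputs this gives $\Omega(n^{8/3})$, on a domain of only $n^3$ points.

In the last section we show that these exponents cannot be improved. For every fixed $k$ the complexity is $O(n\log n)$ in the plane and $O(n^{d-1/d}\log n)$ in dimension $d\ge3$.

## 1. Introduction.

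We work in Angluin's model of learning from equivalence queries [A1]. A target $C_T$ is chosen from a known class $\mathcal C\subseteq2^X$, where $X$ is finite. In each step the learner names a hypothesis $H\in\mathcal C$. Unless $H=C_T$, it is shown a point of $C_T-H$ (a positive counterexample) or of $H-C_T$ (a negative counterexample). We write $\mathrm{LC}(\mathcal C)$ for the worst-case number of counterexamples received by an optimal deterministic learner. Computation time is not counted.

Our subject is the class

$$k\text{-HALFSPACE}_n^d:=\{H\cap\{1,\dots,n\}^d\mid H\text{ is an intersection of at most }k\text{ closed halfspaces of }\mathbf R^d\}.$$

Its members are the concepts computed by an AND of $k$ threshold gates. Throughout, $n$ is large, and implied constants may depend on $k$ and $d$.

One halfspace can be learned from $O(\log n)$ counterexamples [MT1]. Since $|k\text{-HALFSPACE}_n^d|=n^{O(1)}$, the same holds for $k$ halfspaces if arbitrary hypotheses are allowed [L]. Maass and Turán showed that nevertheless

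$$\mathrm{LC}(2\text{-HALFSPACE}_n^2)=\Omega(n)$$

(Theorem 4 of [MT2], see also [MT3]). The two general lower bounds of [MT2], which concern membership queries, were made sharp by Auer and Long [AL]. Later work on geometric classes obtained fast algorithms from other kinds of queries [BM], [H] or from richer hypotheses [BGGM]. Weaker adversaries have also been studied [BLMMN]. In the original model we know of no improvement of the bound $\Omega(n)$, and for $k\ge2$ we know of no upper bound of smaller order than the trivial $n^d$.

We show in section 2 that two halfplanes require $\Omega(n\log n)$ counterexamples.

In section 3 we prove our main result:

$$\mathrm{LC}(d\text{-HALFSPACE}_n^d)=\Omega(n^{d-1/d})\qquad\text{for }d\ge3.$$

The adversary of [MT2] takes its negative counterexamples from the boundary of the grid. No adversary of that kind can force more than $O(n^{d-1})$ steps. Our bound equals $|X|^{1-1/d^2}$, so in high dimension its exponent is close to that of a learner who merely avoids repeating an error.

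In section 4 we prove upper bounds for every fixed $k$. They match the bound of section 2 up to a constant factor, and the bound of section 3 up to a factor $O(\log n)$. We leave open whether this factor is needed for $d\ge3$, and what the exponent is for the individual values $k\ne d$.

We will use Khinchine's flatness theorem (see [KL]). The *width* of a convex body $G\subseteq\mathbf R^d$ with respect to a vector $h$ is $\max_{y\in G}h\cdot y-\min_{y\in G}h\cdot y$.

**Flatness Theorem.** *For every $d$ there is a constant $f_d$ such that a convex body in $\mathbf R^d$ contains a point of $\mathbf Z^d$ whenever its width is at least $f_d$ with respect to every nonzero $h\in\mathbf Z^d$.*

## 2. Learning the Intersection of Two Halfplanes.

In sections 2 and 3 the grid is $\{-n,\dots,n\}^d$. This affects only constant factors, because an adversary for a subgrid also works for the whole grid. We identify each hypothesis with some polyhedron $H$ that defines it.

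**Theorem 1.** $\mathrm{LC}(2\text{-HALFSPACE}_n^2)=\Omega(n\log n)$.

**Remark.** As in [MT2], a small positive set forces every hypothesis to reach the boundary of the grid. The new point is that the learner can be made to carry out a separate binary search in each of $\Omega(n)$ directions.

We first record the observation from [MT2] in the form in which we need it.

**Lemma 1.** *Let $H$ be an intersection of at most $d$ halfspaces of $\mathbf R^d$ that contains $p+[-\frac12,\frac12]^d$ for some $p\in(-n,n)^d$. Then $H$ contains a grid point on the boundary of $[-n,n]^d$.*

**Proof.** Take $v\ne0$ parallel to all bounding hyperplanes but the last. For one choice of its sign, $H+tv\subseteq H$ for all $t\ge0$. Follow the ray $p+tv$ to the boundary and round each coordinate to a nearest integer. □

**Proof of Theorem 1.** Let $K$ be the convex hull of $(0,0)$, $(2,0)$, $(1,1)$, $(1,-1)$. It contains an axis-parallel unit square. For $0\le a\le\frac12$ it is contained in the strip

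$$T_a:=\{(x,z)\mid0\le x-az\le2\}.$$

Let $F$ be the set of rationals in $[0,\frac12]$ with denominator at most $n/4$. It has $\Omega(n^2)$ elements, and any two of them differ by at least $16/n^2$. Hence each interval $J_i:=[i/n,(i+1)/n]$ contains $O(n)$ elements of $F$, and $\Omega(n)$ of these intervals contain $\Omega(n)$ elements each. Among the latter we keep $\Omega(n)$ whose indices differ pairwise by at least 20.

For each kept $i$, choose one number $a$ strictly between any two consecutive elements of $F\cap J_i$. The resulting strips $T_a$ form *group $i$*. They meet the boundary of the grid only in points

$$(x,\sigma n)\quad\text{with }\sigma=\pm1,\quad\sigma i-1\le x\le\sigma i+3.$$

Let $r_i$ be the number of strips in group $i$ that are consistent with the answers given so far. The adversary answers a hypothesis $H$ by the first case that applies.

*Case I. $H$ misses a vertex of $K$.* This vertex is given as a positive counterexample.

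*Case II. $H$ contains a boundary grid point that lies in no strip of any group.* This point is given as a negative counterexample.

*Case III. Otherwise.* By Lemma 1 there are $\sigma$ and a kept $i$ such that the section of $H$ at height $z=\sigma n$ meets $[\sigma i-1,\sigma i+3]$. Since Case II does not apply, this section is contained in $(\sigma i-2,\sigma i+4)$. In particular it is bounded, so

$$H=\{(x,z)\mid\alpha+a'z\le x\le\beta+a''z\}$$

for some $\alpha\le0$, $\beta\ge2$, $a'$ and $a''$. For every $s\in J_i$ we get $|\beta+(a''-s)\sigma n|\le5$, and hence $|a''-s|\le(\beta+5)/n$.

If $r_i\ge2$, choose $s\in F\cap J_i$ so that exactly $\lfloor r_i/2\rfloor$ of the remaining strips of group $i$ have $a<s$. Otherwise choose any $s\in F\cap J_i$. There is a grid point $q=(sz,z)$ with $n/8\le z\le n/4$.

Both $q$ and $-q$ satisfy the right-hand inequality of $H$, because $\beta-(\beta+5)/4>0$. At least one of them satisfies the left-hand inequality, because their midpoint does. The adversary gives such a point as a negative counterexample.

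For $a\in J_i$ we have $q\in T_a$ iff $a\le s$, and $-q\in T_a$ iff $a\ge s$. For a strip $T_a$ of another group we have $|s-a|z\ge19/8>2$, so it contains neither point. Thus at least $\lfloor r_i/2\rfloor$ strips of group $i$ survive, and the other groups are unaffected.

Cases I and II eliminate no strip. Therefore $\sum_i\lceil\log_2(r_i+1)\rceil$ drops by at most 1 in each step. It is $\Omega(n\log n)$ at the start, and as long as it is positive some strip is consistent with all answers. □

## 3. Learning the Intersection of $d$ Halfspaces in Dimension $d$.

**Theorem 2.** $\mathrm{LC}(d\text{-HALFSPACE}_n^d)=\Omega(n^{d-1/d})$ *for every fixed $d\ge3$.*

**Remarks.**

1. The targets will be cones of length $\Theta(n)$ and bounded thickness that pass through a small set $K$ at the origin. Each leaves the grid through one of $\Omega(n^{d-1})$ round holes in the bottom face. A hypothesis that uses a hole cannot be wider than the hole, and this forces its tip to lie far above $K$. For each hole we find $\Omega(n^{1-1/d})$ targets whose tips are as low as possible. Close to its own tip, a hypothesis can overlap only a bounded number of them.
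2. The final counting argument is of the "approximate fingerprint" type [A2].

Set $m:=d-1$ and $R:=3m$. Let $|\cdot|$ be a Euclidean norm on $\mathbf R^m$, with inner product $\langle\cdot,\cdot\rangle$ and unit ball $U$. For a convex body $B\supseteq U$ and $|c|<R$ define

$$\rho(c):=\max\{\lambda\mid c+\lambda B\subseteq S\subseteq RU\text{ for some }m\text{-simplex }S\}.$$

The maximum exists by compactness. The following lemma is the only place where $d\ge3$ is needed.

**Lemma 2.** *For every $m\ge2$ there is $\delta\in(0,0.01]$ such that the following holds. If $U\subseteq B\subseteq(1+\delta)U$, $|c|\le\delta$ and $|c'|<R$, then*

$$\rho(c)\ge2.9,\qquad\rho(c')\le3,\qquad\rho(c')\le\rho(c)+\frac3{4m}|c'-c|.$$

**Proof.** A simplex in a ball of radius $R$ has inradius at most $R/m$. This is classical (see [KT]): the centroids of the facets lie in a ball of radius $R/m$, and a ball that meets every facet is at least as large as the inscribed ball. Hence $\rho(c')\le3$. A regular simplex inscribed in $c+(R-\delta)U$ shows that

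$$\rho(c)\ge\frac{R-\delta}{m(1+\delta)}\ge3-4\delta.$$

Put $v:=c'-c$. If $|v|\ge6m\delta$, these two bounds imply the third inequality. So assume $0<|v|<6m\delta$.

Write $y=y_\parallel+y_\perp$ with $y_\parallel$ parallel and $y_\perp$ orthogonal to $v$. Consider the projective map

$$\Phi_v(y):=\frac{y_\parallel+v+\sqrt{1-|v|^2/R^2}\;y_\perp}{1+\langle v,y\rangle/R^2},$$

which is a translation in Klein's model of hyperbolic space. It maps $RU$ onto itself, and its inverse is $\Phi_{-v}$. Its denominator is positive on $RU$, so it maps simplices in $RU$ to simplices. Uniformly for $y\in RU$,

$$\Phi_v(y)=y+v-\frac{\langle v,y\rangle}{R^2}\,y+O(|v|^2).$$

Let $S'$ be a simplex that attains $\rho(c')$, and put $\lambda:=\rho(c')-\frac3{4m}|v|$. We may assume $\lambda>0$. Every $y\in c+\lambda B$ has $|y|\le3+4\delta$, and so

$$|\Phi_v(y)-(y+v)|\le\Big(\frac1{m^2}+O(\delta)\Big)|v|\le\frac3{4m}|v|.$$

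The last step holds for small $\delta$ because $m\ge2$. Therefore

$$\Phi_v(c+\lambda B)\subseteq c'+\lambda B+\tfrac3{4m}|v|\,U\subseteq c'+\rho(c')B\subseteq S'.$$

The simplex $\Phi_{-v}(S')\subseteq RU$ thus contains $c+\lambda B$, which gives $\rho(c)\ge\lambda$. □

From now on $|x|:=\|x\|_2/b$. The constant $b$ is chosen so large that $U\supseteq[-1,1]^m$ and some polytope $B$ with integer vertices satisfies $U\subseteq B\subseteq(1+\delta)U$. Fix this $B$. We write points of $\mathbf R^d$ as $(x,z)$ with $x\in\mathbf R^m$, and set

$$\varepsilon:=n^{-1/d},\qquad\text{so that }\varepsilon n=\varepsilon^{-m}.$$

The next lemma selects the centers of the holes.

**Lemma 3.** *There are a constant $A$ and a set $Z\subseteq[-n/2,n/2]^m$ of $\Omega(n^m)$ points with pairwise distances at least $20R$ such that the following holds. If $o\in Z$, $|g-o|\le2R$ and $z_0\in\mathbf R$, then some $(x,z)\in\mathbf Z^d$ satisfies*

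$$z_0\le z\le z_0+A\varepsilon n,\qquad|x+zg/n|\le A\varepsilon.$$

**Proof.** Let $\gamma:=3^{-m}/4$. Call $o$ *good* if $h\cdot o/n$ has distance at least $\gamma\varepsilon^m$ from $\mathbf Z$ for every nonzero $h\in\mathbf Z^m$ with $\|h\|_\infty\le1/\varepsilon$. A uniformly random $o\in[-n/2,n/2]^m$ fails to be good with probability at most $(3/\varepsilon)^m\cdot2\gamma\varepsilon^m=\frac12$. Hence a maximal $20R$-separated set $Z$ of good points in this cube has size $\Omega(n^m)$.

Let $A':=f_d/\gamma$, and consider the slanted cylinder

$$z_0\le z\le z_0+A'\varepsilon n,\qquad|x+zo/n-z_0(o-g)/n|\le A'\varepsilon.$$

Its width with respect to a nonzero $(h,h_0)\in\mathbf Z^m\times\mathbf Z$ is at least

$$A'\varepsilon\|h\|_\infty+A'\varepsilon n\,|h_0-h\cdot o/n|.$$

This is at least $A'$ if $h=0$ or $\|h\|_\infty>1/\varepsilon$. Otherwise it is at least $A'\gamma$, because $o$ is good. By the Flatness Theorem the cylinder contains an integer point. This point satisfies

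$$|x+zg/n|\le A'\varepsilon+(z-z_0)|g-o|/n\le(1+2R)A'\varepsilon.$$

Take $A:=(1+2R)A'$. □

**Proof of Theorem 2.** Let $K$ be the convex hull of $B\times\{0\}$ and the two points $(0,\pm1)$. Its vertices are grid points, and it contains $[-\frac12,\frac12]^d$.

For a simplex $\Sigma=\{x\in\mathbf R^m\mid a_i\cdot x\le1,\ i=1,\dots,d\}$, a number $\lambda\ge0$ and $g\in\mathbf R^m$, define

$$\mathrm{Cone}(\Sigma,\lambda,g):=\{(x,z)\mid a_i\cdot(x+zg/n)\le1-(\lambda-1)z/n,\ i=1,\dots,d\}.$$

This is an intersection of $d$ halfspaces. Its section at height $0$ is $\Sigma$, and its section at height $-n$ is $g+\lambda\Sigma$. If $\lambda>1$, it has its tip at height $n/(\lambda-1)$.

For a point $q=(x,z)$ with $z>0$ put $\lambda_q:=1+n/z$ and $g_q:=-nx/z$. Multiplying the inequalities by $n/z$ gives

$$q\in\mathrm{Cone}(\Sigma,\lambda,g)\iff\lambda_q\ge\lambda\ \text{ and }\ g-g_q\in(\lambda_q-\lambda)\Sigma.\tag{1}$$

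*The targets.* Let $\Gamma\subseteq\delta U$ be an $\varepsilon$-separated set of size $\Omega(\varepsilon^{-m})$. For $c\in\Gamma$ choose a simplex $S_c$ that attains $\rho(c)$, and put $\Sigma_c:=(S_c-c)/\rho(c)$. By Lemma 2,

$$B\subseteq\Sigma_c\subseteq1.1\,m\,U.\tag{2}$$

The targets are

$$T(o,c):=\mathrm{Cone}(\Sigma_c,\rho(c),o+c)\qquad(o\in Z,\ c\in\Gamma).$$

We count them by their indices. Their number is

$$M=\Omega(n^m\varepsilon^{-m})=\Omega(n^{d-1/d}).$$

Every target contains $K$. For the points $(0,\pm1)$ this follows from $(o+c)/n\in[-0.6,0.6]^m$ and $\Sigma_c\supseteq[-1,1]^m$.

The part of $T(o,c)$ with $z\ge-n$ is the convex hull of its tip and its section $o+S_c$ at height $-n$. The tip has height at most $n/1.9$ and satisfies $|x+zo/n|\le\delta$. Hence every grid point $(x,z)$ of $T(o,c)$ satisfies

$$|x+zo/n|\le R.\tag{3}$$

In particular, its boundary grid points all lie in the hole $(o+RU)\times\{-n\}$. From (3) and the separation of $Z$ we also get:

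(4) If $|z|\ge n/4$ and $|x+zo/n|\le3R$, then the grid point $(x,z)$ lies in no target $T(o',c)$ with $o'\ne o$.

**Claim.** *Every intersection $H\supseteq K$ of at most $d$ halfspaces contains a grid point that lies in only $O(1)$ targets.*

To prove the Claim we may assume that every grid point of $H$ lies in at least one target. Let $H'\subseteq\mathbf R^m$ be the section of $H$ at height $-n$. By Lemma 1 it meets $o+RU$ for some $o\in Z$.

*Step 1. $H'\subseteq o+R'U$, where $R':=R+(4R+2)A\varepsilon$.*

Note that $R'\le2R$ for large $n$. If the inclusion fails, convexity gives some $g\in H'$ with $|g-o|=R'$. Since $H$ contains $(g,-n)$ and $U\times\{0\}$, it contains all $(x,z)$ with $-n\le z\le0$ and $|x+zg/n|\le1+z/n$.

Lemma 3 with $z_0:=-n+A\varepsilon n$ provides an integer point of this kind, and this point lies in the grid. It satisfies

$$3R\ge|x+zo/n|\ge(1-2A\varepsilon)R'-A\varepsilon>R.$$

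By (3) and (4) it lies in no target, contrary to our assumption.

*Step 2. $H$ is a cone whose parameter $\lambda$ is controlled by $\rho$.*

The origin is interior to $H$, so the inequalities of $H$ can be written as $a_i\cdot x+t_iz\le1$. Since $H'$ is nonempty and bounded, the $a_i$ positively span $\mathbf R^m$. Thus there are exactly $d$ of them, and the vectors $(a_i,1)$ are linearly independent. We can therefore solve $nt_i=a_i\cdot g+\lambda-1$ for $g$ and $\lambda$. This gives

$$H=\mathrm{Cone}(\Sigma,\lambda,g)$$

with $\Sigma\supseteq B$. Here $\lambda\ge0$ because $H'\ne\emptyset$.

Put $c_H:=g-o$ and $\kappa:=R/R'=1-O(\varepsilon)$. Step 1 says that $\kappa c_H+\kappa\lambda\Sigma\subseteq RU$. Hence $|c_H|\le R'$, and $\kappa\lambda\le\rho(\kappa c_H)$ if $\lambda>0$. Let $\lambda^*:=\max(\lambda,\frac52)$. Lemma 2 yields $\lambda^*\le3+O(\varepsilon)$ and

$$\lambda^*\le\rho(c)+\frac3{4m}|c-c_H|+O(\varepsilon)\qquad\text{for all }c\in\Gamma.\tag{5}$$

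*Step 3. Choice of the grid point.*

Apply Lemma 3 to $g$ with $z_0:=n/(\lambda^*-1)-2A\varepsilon n$, and let $q=(x,z)$ be the resulting point. Then $n/4\le z\le2n/3$, and $q$ lies in the grid. Moreover,

$$1-(\lambda-1)z/n\ \ge\ 1-(\lambda^*-1)z/n\ \ge\ A\varepsilon\ \ge\ |x+zg/n|.$$

Since $\Sigma\supseteq U$, it follows that $q\in H$. By construction $\lambda_q=\lambda^*+O(\varepsilon)$ and $|g_q-g|=O(\varepsilon)$.

By (4), every target that contains $q$ has the form $T(o,c)$ with the present $o$. For such a target, (1), (2) and (5) give

$$|c-c_H|\le1.1\,m\,(\lambda^*-\rho(c))+O(\varepsilon)\le0.825\,|c-c_H|+O(\varepsilon).$$

Thus $|c-c_H|=O(\varepsilon)$. Only $O(1)$ points $c$ of the $\varepsilon$-separated set $\Gamma$ satisfy this, which proves the Claim.

The adversary now answers as follows. If the hypothesis misses a vertex of $K$, this vertex is given as a positive counterexample, and no target is eliminated. Otherwise the point from the Claim is given as a negative counterexample, and $O(1)$ targets are eliminated. Some target therefore survives $\Omega(M)$ steps. □

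## 4. Upper Bounds from Minimal Inconsistent Samples.

We return to the grid $\{1,\dots,n\}^d$. A pair $(P,N)$ of disjoint subsets of the domain is *consistent* if some concept contains $P$ and avoids $N$. It is an *obstruction* if it is inconsistent but becomes consistent when any one point is removed.

Let $\mathrm{SC}(\mathcal C)$ be the maximum of $|P|+|N|$ over all obstructions. This is the strong consistency dimension of [BCGS] (see also [CF], and the dual Helly number in [BHMZ]). For a single halfspace it is at most $d+2$, by Kirchberger's theorem.

We use the known bound [BCGS]

$$\mathrm{LC}(\mathcal C)\le s\ln|\mathcal C|\qquad\text{for }s\ge\max(2,\mathrm{SC}(\mathcal C)).\tag{6}$$

Its proof is short. Give a point a label whenever the fraction of the remaining candidates that disagree with this label is less than $1/s$. By the union bound this partial labeling contains no obstruction, so some concept extends it. Every counterexample to that concept eliminates at least a fraction $1/s$ of the candidates.

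**Theorem 3.** *For all fixed $k,d\ge2$:*

a) $\mathrm{SC}(k\text{-HALFSPACE}_n^d)=O(n^{d-1/d})$;

b) $\mathrm{SC}(k\text{-HALFSPACE}_n^2)=O(n)$.

**Remark.** Part a) is tight for $k=d\ge3$. In the proof of Theorem 2, label the vertices of $K$ positive and all points supplied by the Claim negative. This pair is inconsistent, and the negative points of any obstruction inside it meet all $M$ targets. Hence $\mathrm{SC}(d\text{-HALFSPACE}_n^d)=\Theta(n^{d-1/d})$.

**Proof of Theorem 3.** Let $(P,N)$ be an obstruction. The empty set is a concept, so $P\ne\emptyset$. Put $K:=\mathrm{conv}(P)$. By minimality every point of $P$ is a vertex of $K$. Thus no line contains three points of $P$, and $|P|\le2n^{d-1}$. It remains to bound $|N|$, and we may assume $|N|\ge2$.

Suppose first that $P$ lies in a hyperplane $\{\ell=0\}$. If $N$ has a point outside this hyperplane, then by minimality some affine inequalities $\ell_1\ge0,\dots,\ell_k\ge0$ classify correctly all points of $P\cup N$ in the hyperplane. Replace $\ell_1$ by $\ell_1+t\ell$ and $\ell_2$ by $\ell_2-t\ell$, with $t$ large. This excludes every grid point off the hyperplane and makes $(P,N)$ consistent, a contradiction. So $N$ lies in the hyperplane, and $|N|\le n^{d-1}$.

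We may therefore assume that $K$ contains a $d$-simplex $\Delta$ whose vertices are grid points. Minimality implies

$$q'\notin\mathrm{conv}(K\cup\{q\})\qquad\text{for distinct }q,q'\in N,\tag{7}$$

since otherwise $q$ could be removed. In particular $N\cap K=\emptyset$. Let $D$ be the convex hull of the grid.

*Proof of a).* Move the origin to the centroid of $\Delta$ and put $E:=\Delta\cap(-\Delta)$. Then $\frac1d\Delta\subseteq E\subseteq K$.

For nonzero $h\in\mathbf Z^d$ let $\omega(h)$ be the width of $\Delta$ with respect to $h$. This is a positive integer. For $q\in N$ define

$$w(q):=\min_{h\in\mathbf Z^d-\{0\}}\big(\omega(h)+|h\cdot q|\big)\ge1,\qquad G(q):=E+[-q,q].$$

Fix $W\ge1$ and a set $N'\subseteq N$ on which $w(q)\ge W$. To each $q\in N'$ attach the tube

$$Y(q):=\{sq+e/W\mid\tfrac12\le s\le1,\ e\in E\}\subseteq2D.$$

We will show that

$$|N'|=O\Big(\frac1W\,\mathrm{vol}\bigcup_{q\in N'}Y(q)\Big).\tag{8}$$

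Let $\pi_q$ be the $(d-1)$-volume of the orthogonal projection of $E$ along $q$. Since $E$ is symmetric and $q\notin E$, all chords of $E$ parallel to $q$ have length at most $2\|q\|_2$. Hence $\mathrm{vol}\,G(q)\le4\|q\|_2\pi_q$, and

$$\mathrm{vol}\,Y(q)\ge\tfrac12\|q\|_2W^{1-d}\pi_q\ge\tfrac18W^{1-d}\,\mathrm{vol}\,G(q).\tag{9}$$

The width of $G(q)$ with respect to any nonzero integer vector is at least $W/d$. By the Flatness Theorem every translate of $(df_d/W)G(q)$ contains an integer point. So this body contains a measurable fundamental domain of $\mathbf Z^d$. Placing a copy of that domain at each integer point of $(4/W)G(q)$ and comparing volumes, we obtain

$$\big|\mathbf Z^d\cap(4/W)G(q)\big|=O(W^{-d}\,\mathrm{vol}\,G(q)).\tag{10}$$

Now fix a point $y$ in the union of the tubes. For each $q\in N'$ with $y\in Y(q)$, choose a representation $y=s_qq+e_q/W$ as in the definition of $Y(q)$. Let $q_0$ have the least value of $s_q$. Every other such $q$ can be written as

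$$q=\tau q_0+e\qquad\text{with }\tfrac12\le\tau\le1,\quad e\in(4/W)E.$$

If $1-\tau\ge4/W$, then $q\in\mathrm{conv}(E\cup\{q_0\})$, contrary to (7). Hence $q-q_0$ is an integer vector in $(4/W)G(q_0)$. Also $q_0=(q-e)/\tau$ gives $G(q_0)\subseteq9G(q)$. By (10),

$$\sum_{q\in N':\ y\in Y(q)}\frac1{\mathrm{vol}\,G(q)}=O(W^{-d}).$$

Integrating over $y$ and using (9) proves (8).

Apply (8) first to the points with $w(q)\ge W:=n^{1/d}$. Their tubes lie in $2D$, so there are $O(n^{d-1/d})$ such points.

Next let $W\le n^{1/d}$ be a power of two, and let $N'$ consist of the points with $W\le w(q)<2W$. Each of their tubes lies in a slab $\{y\mid|h\cdot y|\le2W\}$, for some nonzero integer $h$ with $\omega(h)<2W$. This slab meets $2D$ in volume $O(n^{d-1}W/\|h\|_\infty)$.

There are $O(W^d)$ such vectors $h$. Indeed, $h$ is determined by its products with the $d$ edge vectors at one vertex of $\Delta$, and these products are integers of absolute value less than $2W$. Treating $\|h\|_\infty\le W$ and $\|h\|_\infty>W$ separately, we get $\sum_h1/\|h\|_\infty=O(W^{d-1})$.

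So the union of the tubes has volume $O(n^{d-1}W^d)$, and (8) gives $|N'|=O(n^{d-1}W^{d-1})$. The sum over $W$ is $O(n^{d-1/d})$.

*Proof of b).* For $q\in N$ let

$$I_q:=\{u\in S^1\mid u\cdot q>u\cdot p\text{ for all }p\in K\}.$$

This is an open arc of length less than $\pi$. A set of points of $N$ can be cut off from $K$ by $k$ halfplanes iff $k$ directions pierce all their arcs. So the family of arcs cannot be pierced by $k$ directions, while every proper subfamily can. In particular, no arc contains another.

*Case $k\ge3$.* We use the standard greedy successor map for circular arcs (cf. [HT]). Lift the arcs periodically to $\mathbf R$. The successor of a lifted arc is the one with the least right endpoint among those lying entirely to its right.

Iterating until an arc repeats gives a sequence of successors $J_0,J_1,\dots$ with $J_{i+L}=J_i+2\pi t$, where $J_1,\dots,J_L$ are lifts of distinct arcs. Let $r_i$ be the right endpoint of $J_i$.

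Every lifted arc whose left endpoint lies in $[r_j,r_{j+1})$ contains the points just below $r_{j+1}$. If $r_{i+k}\ge r_i+2\pi$ for some $i$, then points just below $r_{i+1},\dots,r_{i+k}$ would pierce all arcs. Hence $r_{i+k}<r_i+2\pi$ for all $i$. This gives $2\pi tk=r_{Lk}-r_0<2\pi L$, that is, $L>kt$.

The intervals $J_1,\dots,J_L$ are disjoint and lie in $(r_0,r_0+2\pi t]$, where $k$ directions have only $kt$ lifts. So these $L$ arcs cannot be pierced by $k$ directions, and minimality gives $L=|N|$. Their average length is at most $2\pi t/L<2\pi/3$. Thus at least $|N|/9$ of them are shorter than $3\pi/4$.

From each corresponding point $q$ the set $K$ is seen under an angle greater than $\pi/4$. Therefore a ray from $q$ in one of the eight axis or diagonal directions meets $K$. For a fixed direction, (7) allows at most one such $q$ on each of the at most $2n$ parallel lines through grid points. Hence $|N|\le9\cdot8\cdot2n$.

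*Case $k=2$.* We first show that for each $v\ne0$ the half-strip $K+\mathbf R_{\ge0}v$ contains at most four points of $N$.

The arcs of such points lie in the half-circle $\{u\mid u\cdot v>0\}$. Suppose there are five of them, $I_1,\dots,I_5$, listed from left to right. Their left and right endpoints occur in the same order.

Take two directions that pierce all arcs of the family except $I_2$. One of them, $\alpha$, lies in $I_1$ to the left of $I_2$. The other, $\beta$, must then lie in $I_4$. In the same way, all arcs except $I_4$ are pierced by some $\beta'\in I_5$ to the right of $I_4$ together with some $\alpha'\in I_2$.

Now $\alpha'$ and $\beta$ pierce $I_2$ and $I_4$. Any other arc that avoids both of them contains $\alpha$ and $\beta'$. Being shorter than $\pi$, it then properly contains $I_3$, which is impossible. So $\alpha'$ and $\beta$ pierce all arcs, a contradiction.

The triangle $\Delta$ has area at least $\frac12$. After an area-preserving affine map that makes it equilateral, we may assume that $K$ contains the disk of radius $\frac14$ around the origin. For a unit vector $v$ let $r(v):=\max\{t\mid tv\in D\}$. For $q\in N$ let $V_q$ be the set of unit vectors whose angle with $q$ is at most $1/(4\|q\|_2)$. This angle is less than 1.

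For $v\in V_q$ we can write $q=p+tv$ with $\|p\|_2\le\frac14$ and $t\ge\|q\|_2/2$. Thus $q\in K+\mathbf R_{\ge0}v$, so each $v$ belongs to at most four sets $V_q$. Also $tv/2=(q-p)/2\in D$, so $\|q\|_2\le4r(v)$. By the Cauchy–Schwarz inequality,

$$\frac{|N|}2=\sum_{q\in N}\int_{V_q}\|q\|_2\,dv\le16\int_{S^1}r(v)\,dv\le16\sqrt{4\pi\cdot\mathrm{area}(D)}=O(n).\qquad\square$$

Since $\ln|k\text{-HALFSPACE}_n^d|=O(\log n)$, Theorems 1, 2 and 3 together with (6) give the following.

**Corollary.**

a) $\mathrm{LC}(2\text{-HALFSPACE}_n^2)=\Theta(n\log n)$. *The upper bound holds for every fixed number of halfplanes.*

b) *For every fixed $d\ge3$, $\mathrm{LC}(d\text{-HALFSPACE}_n^d)$ is $\Omega(n^{d-1/d})$ and $O(n^{d-1/d}\log n)$. The upper bound holds for every fixed number of halfspaces.*
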